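# A Smoothed Polynomial-Time Method for the Whole Efficient Set of Analytic Convex Problems with a Fixed Number of Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

One convex program can be solved with an effort polynomial in $\log(1/\varepsilon)$, whereas approximating the efficient set of a convex multicriteria problem by points costs a power of $1/\varepsilon$. We show that this gap closes under a small random perturbation if points are replaced by polynomial charts. The number of criteria is fixed but arbitrary. The data are convex and analytic, matrix inequalities of any order are allowed, and the feasible set is bounded and has a Slater point. The linear term of the criteria and the right-hand side are perturbed by Gaussian noise of size $\sigma$. With probability at least $1-\delta$, less the probability that the noise leaves a prescribed ball, our method approximates the set of *all* efficient solutions of the perturbed problem within Hausdorff distance $\varepsilon$. The number of real-number operations is polynomial in the dimension, a bound on the data, $1/\sigma$, $1/\delta$, and $\log(1/\varepsilon)$. Without the perturbation, a description of this kind can require exponential size.

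## 1 Introduction

The answer to a multicriteria optimization problem is a set. With $n$ conflicting criteria, the efficient solutions typically form an object of dimension $n-1$, and a decision maker should be able to examine all of it. For a single convex criterion, a method is regarded as polynomial if its effort is polynomial in the size of the problem and in the number of correct digits. This paper asks whether the whole efficient set can be computed to the same standard.

Fliege [12] solves a grid of scalarized problems by a branching interior-point method and shows that the work per point decreases as the grid is refined. The number of points remains the $(n-1)$-st power of the inverse mesh size, a factor considered unavoidable in [12, Section 8]. Polyhedral approximations in the image space need on the order of $\varepsilon^{-(n-1)/2}$ pieces, see Dudley [11] and, for two criteria, Giesen et al. [13]. The schemes of Papadimitriou and Yannakakis [19] are also polynomial in $1/\varepsilon$. Curved pieces are used by Hillermeier [15], under local regularity assumptions, and by Magron et al. [16], without polynomial complexity bounds. Hauenstein et al. [14] decompose semidefinite programs with one parameter under nonsingularity conditions. Random perturbations are known to remove exponential behaviour from two-dimensional shadows of polyhedra, see Spielman and Teng [23] and Bach et al. [6], and from multicriteria integer programs, see Röglin and Teng [22]. These results count vertices or points, and do not apply to curved efficient sets.

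We prove that, for each fixed $n$, the whole efficient set has smoothed polynomial complexity, in the high-probability sense of Beier and Vöcking [9] and with polynomial dependence on $\log(1/\varepsilon)$ (Theorem 6.5). We assume that the data are analytic and given by formulas, and that the feasible set is bounded and has a Slater point. A number $R$ quantifying these assumptions enters the bound polynomially. The result covers convex quadratic and semidefinite constraints as well as convex functions built from exponentials and logarithms. The output is a list of polynomial maps whose number of variables depends on $n$ only. From it, a nonconvex function can be minimized globally over the efficient set within a bound of the same form.

The main obstacle is that degeneracy cannot be perturbed away. A single generic semidefinite program is nondegenerate [3], but a family with $n-1$ parameters still passes through rank changes and flat faces, and these interact when $n>2$. We do not classify such singularities. We prove instead that, at *all* efficient solutions simultaneously, the Jacobian of the optimality conditions has only a bounded number of singular values below an inverse polynomial threshold (Theorem 5.1). This number is independent of the dimension of the problem.

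## 2 Perturbed Convex Multicriteria Optimization

### 2.1 The Problem

Let $B:=[-1,1]^m$. Let $\mathbb S$ be the space of symmetric matrices with a prescribed block diagonal structure, equipped with the trace inner product. Put $\mathbb E:=\mathbb R^m\times\mathbb S$ and $N:=\dim\mathbb E$. We use orthonormal coordinates and write $|\cdot|$ for Euclidean and Frobenius norms.

We are given convex functions $f_1,\dots,f_n:B\to\mathbb R$, $n\ge2$, and a map $A:B\to\mathbb S$ that is concave with respect to the semidefinite order. Blocks of order one represent ordinary convex constraints, and affine blocks represent linear matrix inequalities. We assume that a number $R\ge2$ with the following properties is known.

**(A1)** The $f_i$ and $A$ extend holomorphically to all points of $\mathbb C^m$ at $\ell_\infty$-distance less than $1/R$ from $B$, and $|f_i|,|A|\le R$ there.

**(A2)** Some $x^\circ\in B$ satisfies $A(x^\circ)\succeq(2/R)I$. Every $x\in B$ with $A(x)\succeq-(1/R)I$ satisfies $\|x\|_\infty\le1-1/R$.

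**(A3)** The $f_i$ and $A$ are given by a straight-line program of length at most $R$ that is defined on $B$ and uses real constants, arithmetic operations, $\exp$, and $\log$.

These operations and comparisons have unit cost. The spectral decomposition of a symmetric matrix is counted as polynomially many operations. It is used only in a step that does not depend on $\varepsilon$.

For $d=(c,U)\in\mathbb E$, the perturbed problem is

$$
\text{minimize }\ \big(f_i(x)-\langle c,x\rangle\big)_{i=1}^n\quad\text{subject to }\ A(x)\succeq U,\ x\in B. \tag{1}
$$

The coordinates of $d$ are independent Gaussians with mean zero and standard deviation $\sigma\in(0,1]$. We call $d$ *small* if $|d|\le1/(2R)$. Let $X_e(d)$ be the set of efficient solutions of (1), that is, of feasible points at which no criterion can be improved without worsening another.

**Definition 2.1** *A* chart *of size $s$ in $\ell$ variables is a polynomial map $\mathbb R^\ell\to\mathbb R^m$ of degree at most $s$, together with a compact domain defined by at most $s$ non-strict polynomial inequalities of degree at most $s$. An* $\varepsilon$-atlas *of a set $X$ is a finite family of charts such that the union of the images of their domains has Hausdorff distance at most $\varepsilon$ from $X$.*

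An atlas is useful when $\ell$ is fixed, because semialgebraic computations in a fixed number of variables take polynomial time [8].

### 2.2 Scalarization

Let $\Delta:=\{z\in\mathbb R^n_+\mid\sum_iz_i=1\}$ and $f_z:=\sum_iz_if_i$, and consider

$$
\text{minimize }\ f_z(x)-\langle c,x\rangle\quad\text{subject to }\ A(x)\succeq U,\ x\in B. \tag{2}
$$

The minimizers for positive weights form the set $X_p(d)$ of properly efficient solutions. The minimizers for all $z\in\Delta$ form the set $X_w(d)$ of weakly efficient solutions. By convexity, $X_p(d)\subseteq X_e(d)\subseteq X_w(d)$.

For $y=(x,Y)\in\mathbb E$ and $w=(x,Y,S)\in\mathbb E\times\mathbb S$ define

$$
T_z(y):=\big(\nabla f_z(x)-A'(x)^*Y,\ A(x)\big),\qquad
\Phi_z(w):=\big(T_z(y)-(0,S),\ YS+SY\big).
$$

We call $w$ a *KKT point of $(z,d)$* if $x\in B$, $Y,S\succeq0$, and $\Phi_z(w)=(d,0)$. This is the form of the optimality conditions used in [4]. Write $J(z,w):=\Phi_z'(w)$.

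The map $T_z$ is the saddle operator of the Lagrangian, so it is monotone on $K:=B\times\mathbb S_+$. Adding the normal cone of $K$ gives a maximal monotone operator $\mathcal T_z:=T_z+N_K$, see [21, Chapter 12].

Put $\Lambda:=2NR/\sigma$. The letter $C$ denotes constants that depend on $n$ only, and

$$
a\lesssim b\quad\text{means}\quad a\le\Lambda^Cb .
$$

By Cauchy's estimates, the derivatives of the data up to order three have norm $\lesssim1$ within complex distance $1/(2R)$ of $B$.

**Lemma 2.2** *Let $z\in\Delta$ and $|d|\le1/R$. Then $(z,d)$ has KKT points, and their first components are exactly the minimizers of (2). Each satisfies $\|x\|_\infty\le1-1/R$ and $|w|\lesssim1$. A point $y$ extends to a KKT point if and only if $d\in\mathcal T_z(y)$.*

**Proof:** By (A2), all feasible points satisfy $\|x\|_\infty\le 1-1/R$, so the constraint $x\in B$ is inactive. Moreover, $A(x^\circ)-U\succeq I/R$. The KKT conditions are therefore necessary and sufficient, and they are equivalent to $d\in\mathcal T_z(y)$. Comparing the Lagrangian at $x$ and at $x^\circ$ gives $\operatorname{tr}(Y)/R\le2R+2\sqrt m$. Finally, $S=A(x)-U$. □

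Fix $M$ with $1\le M\lesssim1$ such that $|w|\le M$ in Lemma 2.2 and $|\nabla f_z-\nabla f_{z'}|\le M|z-z'|$ on $B$. Define

$$
\Sigma(z,d,s):=\{y\mid d'\in\mathcal T_z(y)\text{ for some }d'\text{ with }|d'-d|\le s\}.
$$

A change of weights can be absorbed into the data, so

$$
\Sigma(z,d,s)\subseteq\Sigma(z',d,s+M|z-z'|). \tag{3}
$$

All scales below are powers of one parameter $h$. We always assume $0<h\le\Lambda^{-C}$ with $C$ sufficiently large. The constants hidden in $\lesssim$ never depend on $h$. Put

$$
r:=h^{11},\qquad\eta:=r^{2n^2+1},\qquad\rho:=\eta r^2,\qquad\zeta:=\eta r^3, \tag{4}
$$

$$
q:=11(n-1)(2n^2+5)+1,\qquad Q:=5q^2 .
$$

The paper proceeds as follows. Section 3 shows that the approximate solutions for any weight lie near a subspace of dimension at most $n-1$. Section 4 bounds the degeneracy of one regularized program, and Section 5 extends this bound to all programs (2) at once. Section 6 presents the algorithm and its complexity. Section 7 gives applications and a lower bound for unperturbed problems.

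## 3 Approximate Solutions of the Scalar Programs

Call a subset of $\mathbb E$ *thin* if

$$
|(y_1-y_0)\wedge\dots\wedge(y_n-y_0)|<r^n
$$

for all of its points $y_0,\dots,y_n$. A nonempty thin set lies within distance $r$ of an affine subspace of dimension at most $n-1$. Otherwise we could choose $n+1$ points, each farther than $r$ from the affine hull of its predecessors.

A monotone operator has values of dimension $n$ only on a set of codimension $n$, see Anderson and Klee [5] and Alberti and Ambrosio [2]. We need a quantitative version in which the dimension $N$ enters polynomially.

**Lemma 3.1** *The probability that $d$ is small and $\Sigma(z,d,\eta)$ is not thin for some $z\in\Delta$ is $\lesssim r$.*

**Proof:** Take an $\eta$-net of $\Delta$ with $\lesssim\eta^{1-n}$ points and put $\eta':=(M+1)\eta$. By (3), it suffices to consider $\Sigma(z,d,\eta')$ for net points $z$. Fix such a $z$. For small $d$, the set lies in the ball of radius $M$.

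Suppose that it is not thin. By the Cauchy–Binet formula, there is a set $\mathcal I$ of $n$ coordinates on which the differences $y_j-y_0$ have a determinant of modulus at least $r^nN^{-n/2}$. These differences have norm at most $2M$. Hence the projection of $\operatorname{conv}\Sigma(z,d,\eta')$ onto $\mathbb R^{\mathcal I}$ contains a ball of radius $b:=\Lambda^{-C}r^n$.

Fix $\mathcal I$ and the coordinates of $d$ outside $\mathcal I$. Let $d\ne\tilde d$ be two small vectors with these coordinates for which such balls exist, with centers $a$ and $\tilde a$. Monotonicity gives

$$
\langle d-\tilde d,\,y-\tilde y\rangle\ge-4M\eta'\qquad\text{for }y\in\Sigma(z,d,\eta'),\ \tilde y\in\Sigma(z,\tilde d,\eta').
$$

This inequality extends to the convex hulls. The unit vector $e:=(d-\tilde d)/|d-\tilde d|$ is supported on $\mathcal I$. Choosing $y_{\mathcal I}=a-be$ and $\tilde y_{\mathcal I}=\tilde a+be$ yields

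$$
|d-\tilde d|\,(2b-|a-\tilde a|)\le4M\eta'.
$$

Partition $[-M,M]^n$ into $\lesssim b^{-n}$ cells of diameter at most $b$. The vectors $d_{\mathcal I}$ whose center lies in a given cell form a set of diameter at most $4M\eta'/b$. The density of $d_{\mathcal I}$ is at most $\sigma^{-n}$, so the conditional probability is $\lesssim(\eta/b^2)^n\lesssim\eta^nr^{-2n^2}$.

Summing over at most $N^n$ sets $\mathcal I$ and over the net gives a bound $\lesssim\eta r^{-2n^2}=r$. □

We explore the sets $\Sigma$ with the regularized solution map

$$
y_z:=(\mathcal T_z+\rho I)^{-1}.
$$

It is defined on all of $\mathbb E$, single-valued, monotone, and Lipschitz continuous [21, Chapter 12]. The next lemma says that $\xi\mapsto y_z(d+\rho\xi)$ acts like a projection onto the approximate solutions.

**Lemma 3.2** *Let $d$ be small, $z\in\Delta$, $|\xi|\le1/r$, and $y:=y_z(d+\rho\xi)$. Then $y\in\Sigma(z,d,\eta)$, and*

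$$
\langle\xi-y,\,y_0-y\rangle\le2M^2r\qquad\text{for all }y_0\in\Sigma(z,d,M\zeta).
$$

**Proof:** We have $d+\rho(\xi-y)\in\mathcal T_z(y)$. Take $y^*$ with $d\in\mathcal T_z(y^*)$. Monotonicity gives $\langle\xi-y,y-y^*\rangle\ge0$, and therefore $|\xi-y|\le|\xi-y^*|\le1/r+M$. Thus $\rho|\xi-y|\le\eta$, which is the first claim.

If $d_0\in\mathcal T_z(y_0)$ and $|d_0-d|\le M\zeta$, monotonicity gives

$$
\rho\langle\xi-y,y_0-y\rangle\le|d-d_0|\,|y-y_0|\le2M^2\zeta .
$$

Now use $\zeta=\rho r$. □

## 4 The Degeneracy of One Regularized Program

In this section $z\in\Delta$ is fixed, and $\hat d$ is a centered Gaussian vector in $\mathbb E$ with covariance $\hat\sigma^2I$, where $\hat\sigma\ge\sigma$. Write $y=(x,Y):=y_z(\hat d)$. Call $\hat d$ *admissible* if $|\hat d|\le1$, $|y|\le M$, and $x\in\operatorname{int}B$. In this case

$$
\hat d=T_z(y)+\rho y-(0,S),\qquad S\succeq0,\qquad YS=0,
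$$

and we put $w(\hat d):=(x,Y,S)$ and $Z:=Y-S$.

### 4.1 Sensitivity

Being Lipschitz continuous, $y_z$ has a derivative $W=W(\hat d)$ almost everywhere. Monotonicity gives $\langle v,Wv\rangle\ge0$ for all $v$.

**Lemma 4.1** *The probability that $\hat d$ is admissible and $W$ has at least $q$ singular values $\ge1/h$ is $\lesssim h^q$.*

**Proof:** In this event some $q\times q$ minor of $W$ has modulus at least $(Nh)^{-q}$. Let $\mathcal I$ be the union of its row and column indices, and let $W_{\mathcal I}$ be the corresponding principal submatrix. We have

$$
|(I+W_{\mathcal I})v|^2\ge|v|^2+|W_{\mathcal I}v|^2 .
$$

So each singular value of $I+W_{\mathcal I}$ is at least $1$, and at least the corresponding singular value of $W_{\mathcal I}$. It follows that $|\det(I+W_{\mathcal I})|\ge(Nh)^{-q}$.

Now fix any $\mathcal I$ with at most $2q$ elements, and fix the coordinates of $\hat d$ outside $\mathcal I$. The map $\hat d_{\mathcal I}\mapsto\hat d_{\mathcal I}+y_z(\hat d)_{\mathcal I}$ is Lipschitz continuous and strictly monotone, hence injective. It sends admissible vectors into the ball of radius $M+1$. By the area formula, the integral of $|\det(I+W_{\mathcal I})|$ over the admissible $\hat d_{\mathcal I}$ is at most $(2M+2)^{2q}$.

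The density of $\hat d_{\mathcal I}$ is at most $\sigma^{-2q}$. Hence the expectation of $|\det(I+W_{\mathcal I})|$, restricted to admissible vectors, is $\lesssim1$. Markov's inequality and a sum over $\mathcal I$ finish the proof. □

### 4.2 Strict Complementarity

For a fixed matrix plus Gaussian noise, the probability of several small eigenvalues is estimated in [1]. Here $Z$ depends on the noise through an optimization problem, and we need a different argument.

Write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. Robinson's normal map [20] is

$$
F(x,Z):=T_z(x,Z_+)+\rho\,(x,Z_+)-(0,Z_-),\qquad(x,Z)\in\operatorname{int}B\times\mathbb S .
$$

It is locally Lipschitz continuous and its image contains all admissible vectors. It satisfies $y_z(F(x,Z))=(x,Z_+)$, and so it is injective. Where $Z$ is nonsingular, $F$ is smooth and

$$
F'=L\Omega+I-\Omega,\qquad
L:=T_z'+\rho I=\begin{pmatrix}H+\rho I&-A'(x)^*\\A'(x)&\rho I\end{pmatrix}. \tag{5}
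$$

Here $H:=\nabla^2f_z(x)-\nabla_x^2\langle Z_+,A(x)\rangle\succeq0$, and $\Omega$ is the derivative of $(x,Z)\mapsto(x,Z_+)$. The chain rule gives $WF'=\Omega$ wherever $W$ exists.

Let $Z=O\operatorname{diag}(\lambda)O^\top$ with $O$ orthogonal and block diagonal. In the orthonormal basis of $\mathbb E$ induced by $O$, the map $\Omega$ is diagonal. Its entries are $1$ on the $x$-coordinates and

$$
\omega_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|} \tag{6}
$$

on the matrix position $(i,j)$.

**Lemma 4.2** *The probability that $\hat d$ is admissible and $Z$ has at least $2q$ eigenvalues of modulus less than $h$ is $\lesssim h^q$.*

**Proof:** The pairs $(x,Z)$ with a zero or repeated eigenvalue form a null set. Its image under $F$ is null as well, so we ignore these pairs. Fix a sign, and let $\mathcal E$ be the set of pairs with at least $q$ eigenvalues of this sign and of modulus less than $h$. It suffices to show that $\Pr[\hat d\in F(\mathcal E)]\lesssim h^q$.

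Since $F$ is injective, a probability density $p$ on $\mathbb E$ pulls back to a measure of total mass at most one. By Weyl's integration formula, this measure is $\kappa\,p(F)\,\mu\,dx\,dO\,d\lambda$. Here $dO$ is Haar measure, $\kappa$ depends only on the block structure, and

$$
\mu:=|\det F'|\prod_{i<j\text{ in the same block}}|\lambda_i-\lambda_j| .
$$

*Monotonicity of $\mu$.* Fix $x$, $O$, and the signs of the $\lambda_i$. Expanding (5) by columns gives

$$
\det F'=\sum_{\mathcal I}\det L_{\mathcal I}\prod_{\alpha\in\mathcal I}\omega_\alpha\prod_{\alpha\notin\mathcal I}(1-\omega_\alpha),
$$

where $L_{\mathcal I}$ runs through the principal submatrices of $L$. Each has a positive definite symmetric part, and hence a positive determinant. Its inverse has a positive definite symmetric part too, so

$$
\det(L_{\mathcal I}+vv^\top)=(1+v^\top L_{\mathcal I}^{-1}v)\det L_{\mathcal I}\ge\det L_{\mathcal I}.
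$$

Since $A$ is concave, increasing the moduli $|\lambda_i|$ adds a positive semidefinite matrix to $H$. Thus every $\det L_{\mathcal I}$ is nondecreasing in the moduli.

If $\lambda_i$ and $\lambda_j$ have the same sign, $\omega_{ij}$ is the constant $0$ or $1$. If $\lambda_i>0>\lambda_j$, multiplication by $|\lambda_i-\lambda_j|$ turns $\omega_{ij}$ into $|\lambda_i|$ and $1-\omega_{ij}$ into $|\lambda_j|$. Therefore $\mu$ does not decrease when the eigenvalues move in such a way that no modulus decreases and no distance between two eigenvalues of equal sign decreases.

*Shifting the eigenvalues.* List the moduli of the eigenvalues of the chosen sign, over all blocks, as $a_1<a_2<\cdots$, and put $a_0:=0$. Let $\nu_0$ be a positive integer. For $\nu\in\{0,\dots,\nu_0-1\}^q$ define a map $\tau_\nu$ on $\mathcal E$ by

$$
a_j\longmapsto a_j+h\sum_{i\le\min(j,q)}\nu_i ,
$$

leaving $x$, $O$, and the other eigenvalues unchanged. On each region with fixed signs and fixed ordering, $\tau_\nu$ is a translation into that region. By the previous paragraph it does not decrease $\mu$. After the shift, $a_j-a_{j-1}$ lies in $(\nu_jh,(\nu_j+1)h)$ for $j\le q$. So the sets $\tau_\nu(\mathcal E)$ are disjoint.

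The map $T_z$ is affine in $Y$, so $F(x,\cdot)$ has a Lipschitz constant $\lesssim1$. With $\nu_0:=\lfloor\Lambda^{-C}/h\rfloor$ we therefore have $|F\circ\tau_\nu-F|\le\sigma/\sqrt N$.

Let $p$ be the density of $\hat d$, and let $p_1$ be the centered Gaussian density with covariance $(1+1/N)\hat\sigma^2I$. From

$$
|u+v|^2\le(1+1/N)\,(|u|^2+N|v|^2)\quad\text{and}\quad(1+1/N)^{N/2}\le\exp(1/2)
$$

we obtain $p(u)\le3p_1(u+v)$ whenever $|v|\le\hat\sigma/\sqrt N$. Consequently

$$
\nu_0^q\,\Pr[\hat d\in F(\mathcal E)]\le3\sum_\nu\int_{\tau_\nu(\mathcal E)}\kappa\,p_1(F)\,\mu\,dx\,dO\,d\lambda\le3 .\qquad\square
$$

### 4.3 The Jacobian

**Lemma 4.3** *The probability that $\hat d$ is admissible and $J(z,w(\hat d))$ has more than $Q$ singular values $\le2h^3$ is $\lesssim h^q$.*

**Proof:** Exclude the events of Lemmas 4.1 and 4.2, as well as the null sets on which $W$ does not exist or $Z$ is singular. Suppose that $J=J(z,w(\hat d))$ has more than $Q$ singular values $\le2h^3$.

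For a direction $v=(\dot x,\dot Y,\dot S)$ put $\dot y:=(\dot x,\dot Y)$ and $u:=(\dot x,\dot Y-\dot S)$. We work in the eigenbasis of $Z$ and impose two groups of linear conditions on $v$:

1. $\dot Y_{ij}=\dot S_{ij}=0$ whenever $|\lambda_i|<h$ and $|\lambda_j|<h$.
2. $F'u$ is orthogonal to the right singular vectors of $W$ whose singular values are at least $1/h$.

These are at most $4q^2+q\le Q$ conditions. Hence some unit vector $v$ with $|Jv|\le2h^3$ satisfies all of them.

Put $g:=\dot y-\Omega u=(0,\dot S)+(I-\Omega)u$. Its $x$-component is zero. By (6), its matrix entries are

$$
g_{ij}=\frac{(\lambda_i^-+\lambda_j^-)\dot Y_{ij}+(\lambda_i^++\lambda_j^+)\dot S_{ij}}{|\lambda_i|+|\lambda_j|}.
$$

The numerators are the entries of the second component of $Jv$. By the first group of conditions, they vanish whenever the denominator is less than $h$. Thus $|g|\le2h^2$.

From (5) we get

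$$
F'u=\big[T_z'\dot y-(0,\dot S)\big]+\rho\dot y+(I-L)g .
$$

The bracket is the first component of $Jv$, so $|F'u|\lesssim h^2$. The second group of conditions gives $|\Omega u|=|WF'u|\lesssim h$. Hence $|\dot y|\lesssim h$, and the bracket then shows $|\dot S|\lesssim h$. This contradicts $|v|=1$. □

## 5 The Degeneracy of All Scalar Programs Simultaneously

A union bound over a net of weights does not suffice at this point. Solutions can jump, and a degenerate solution may occur for one weight only. We use thinness to show that a regularized program with a random center comes close to any prescribed solution with probability $\gtrsim r^{n-1}$. The exponent $n-1$ does not depend on $q$.

**Theorem 5.1 (Bounded Degeneracy)** *Assume (A1) and (A2). Outside an event of probability $\lesssim h$, every small $d$ has the following properties for all $z\in\Delta$.*

*(i) The set $\Sigma(z,d,\eta)$ is thin.*

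*(ii) For every KKT point $w$ of $(z,d)$, the matrix $J(z,w)$ has at most $Q$ singular values $\le h^3$.*

**Proof:** Part (i) is Lemma 3.1. For (ii), take a $\zeta$-net of $\Delta$ with $\lesssim\zeta^{1-n}$ points and fix a net point $z$. Let $\mathcal B$ be the set of small $d$ for which (i) holds, but (ii) fails at a KKT point $w_0=(y_0,S_0)$ of some $(z_0,d)$ with $|z_0-z|\le\zeta$.

Let $\xi$ be a centered Gaussian vector with covariance $M^2I$, independent of $d$. Then Section 4 applies to $\hat d:=d+\rho\xi$.

Fix $d\in\mathcal B$. By (3), $y_0\in\Sigma(z,d,M\zeta)\subseteq\Sigma(z,d,\eta)$. The last set lies within distance $r$ of an affine subspace of dimension at most $n-1$. Let $P$ be the orthogonal projection onto the direction space of this subspace. The two events

$$
|P(\xi-y_0)|\le r,\qquad|(I-P)\xi|\le2M\sqrt N \tag{7}
$$

are independent. Since $|y_0|\le M$, they hold together with probability $\gtrsim r^{n-1}$.

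Assume (7). Then $|\xi|\lesssim1$. By Lemma 3.2, the point $y:=y_z(\hat d)$ lies in $\Sigma(z,d,\eta)$. So $\hat d$ is admissible by Lemma 2.2, and $|(I-P)(y_0-y)|\le2r$. We have

$$
|y_0-y|^2=\langle\xi-y,y_0-y\rangle+\langle y_0-\xi,y_0-y\rangle\lesssim r .
$$

Here the first term is bounded by Lemma 3.2, and the second by splitting it with $P$ and $I-P$.

The matrix $S$ in $w(\hat d)$ differs from $A(x)-U$ by at most $\eta$, so $|w(\hat d)-w_0|\lesssim\sqrt r$. The Jacobian is Lipschitz continuous with a constant $\lesssim1$ on the region concerned. Hence

$$
|J(z,w(\hat d))-J(z_0,w_0)|\le\Lambda^C\sqrt r\le h^3 ,
$$

and the event of Lemma 4.3 occurs.

Fubini's theorem now gives $r^{n-1}\Pr[\mathcal B]\lesssim h^q$. The sum over the net is $\lesssim(\zeta r)^{1-n}h^q$, which equals $h$ by the choice of $q$. □

## 6 Computing All Efficient Solutions

### 6.1 The General Idea

The method has two stages. The first covers all KKT points by balls of inverse polynomial radius. Theorem 5.1(i) reduces this task to laying grids on subspaces of dimension at most $n-1$. This stage does not depend on $\varepsilon$.

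In the second stage, each center serves as a warm start for all programs with a solution in its ball. By Theorem 5.1(ii), all but $Q$ of the unknowns can be eliminated by a simplified Newton iteration. We run this iteration on power series in the weights and the remaining unknowns. Higher accuracy then raises the degree of the series and requires no further centers.

### 6.2 The Algorithm

Let $\varepsilon,\delta\in(0,1/2)$, and let $C_1,C_2$ be sufficiently large constants depending on $n$ only.

**Algorithm 6.1 (Computing an Atlas of the Efficient Solutions)**

1. If $d$ is not small, stop. Otherwise put
$$h:=\delta\Lambda^{-C_1},\qquad\beta:=(\varepsilon\delta)^{\Lambda^{C_2}},\qquad D:=\lceil2\log_2(1/\beta)\rceil ,$$
and choose a grid in $\Delta$ that is a $\zeta$-net with $\lesssim\zeta^{1-n}$ points.

2. (Covering.) `FORALL` net points $\bar z$ `DO` the following, where $\tilde y(\xi)$ denotes an approximation of $y_{\bar z}(d+\rho\xi)$ with error at most $\eta$.

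   (a) Put $V:=\{\tilde y(0)\}$.

   (b) Compute $\tilde y(\pm e/r)$ for all $e$ in an orthonormal basis of the directions orthogonal to $V$. If one of these points is farther than $2r$ from $V$, replace $V$ by the affine hull of $V$ and this point, and repeat (b). If $\dim V$ reaches $n$, stop with failure.

   (c) For each point $\bar y=(\bar x,\bar Y)$ of a cubic grid of spacing $r$ in $V$ with $|\bar y|\le M+1$ and $\|\bar x\|_\infty\le1-1/(2R)$, form the *center* $(\bar z,\bar w)$ with $\bar w:=(\bar y,A(\bar x)-U)$.

3. (Selection.) Keep a center if $|\Phi_{\bar z}(\bar w)-(d,0)|\le h^{10}$ and there is a set $\mathcal I$ of at most $Q$ coordinates with the following property. The matrix $J_0$ formed by the columns of $J(\bar z,\bar w)$ outside $\mathcal I$ has full column rank, and $J_0^+:=(J_0^\top J_0)^{-1}J_0^\top$ satisfies $|J_0^+|\le h^{-4}$.

4. (Elimination.) `FORALL` centers kept `DO`

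   (a) Introduce the variables $t:=(z-\bar z,\,w_{\mathcal I}-\bar w_{\mathcal I})$. Let $v$ denote the remaining coordinates of $w-\bar w$, and put $\Psi(t,v):=\Phi_z(w)-(d,0)$.

   (b) Starting from $v_0:=0$, perform $D$ steps of
   $$v_{j+1}(t):=v_j(t)-J_0^+\Psi(t,v_j(t)) \tag{8}$$
   on power series in $t$, truncated after total degree $D$. This yields the Taylor polynomials $\hat v$ of $v_D$ and $\hat\Psi$ of $\Psi(t,v_D(t))$, both of degree $D$.

   (c) Let $z(t)$ and $w(t)=(x(t),Y(t),S(t))$ be the point with coordinates $(t,\hat v(t))$. Output the chart $x(\cdot)$ with the domain
   $$\|t\|_\infty\le\tfrac12h^{10},\quad z(t)\in\Delta,\quad|\hat\Psi(t)|^2\le\beta^2,\quad Y(t)\succeq-\beta I,\quad S(t)\succeq-\beta I. \tag{9}$$

A symmetric matrix $X$ is positive semidefinite exactly when all coefficients of $s\mapsto\det(sI+X)$ are nonnegative. Hence (9) is a system of polynomial inequalities. Each chart has size $\lesssim D$ and at most $n+Q$ variables.

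### 6.3 Analysis

**Lemma 6.2** *Let $d$ be small and have the properties in Theorem 5.1. Then Step 2 does not fail. For every $z^*\in\Delta$ and every KKT point $w^*$ of $(z^*,d)$, some center at distance $\lesssim r$ from $(z^*,w^*)$ is kept.*

**Proof:** Suppose that $\dim V$ reaches $n$. Then the wedge product of the differences of the $n+1$ chosen points has norm at least $(2r)^n$. Replacing these points by the exact values of $y_{\bar z}$ changes this norm by $\lesssim\eta$, so it remains at least $r^n$. The exact points lie in $\Sigma(\bar z,d,\eta)$ by Lemma 3.2. This contradicts thinness.

Let $w^*=(y^*,S^*)$, and let $\bar z$ be a net point within $\zeta$ of $z^*$. By (3), $y^*\in\Sigma(\bar z,d,M\zeta)$. For a unit vector $e$ and $y:=y_{\bar z}(d+\rho e/r)$, Lemma 3.2 gives

$$
\langle e,y^*-y\rangle\le r\big(\langle y,y^*-y\rangle+2M^2r\big)\le 4M^2r .
$$

Apply this to the vectors $\pm e$ of the last pass through Step 2(b). For these, $y$ is within $2r+\eta$ of $V$. It follows that $\operatorname{dist}(y^*,V)\lesssim r$. Since $\|x^*\|_\infty\le1-1/R$, Step 2(c) produces a center at distance $\lesssim r$ from $(z^*,w^*)$.

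The residual at this center is $\lesssim r$, hence at most $h^{10}$. The matrix $\bar J:=J(\bar z,\bar w)$ has at most $Q$ singular values $\le h^3/2$. Let the corresponding right singular vectors be the orthonormal columns of a matrix $G$. By the Cauchy–Binet formula, there is a square submatrix $G_{\mathcal I}$, with row set $\mathcal I$, such that $|\det G_{\mathcal I}|\gtrsim1$. Its singular values are at most one, so $|G_{\mathcal I}^{-1}|\lesssim1$.

Let $u$ be a vector with $u_{\mathcal I}=0$, and write $u=G\alpha+u^\perp$ with $G^\top u^\perp=0$. Then $G_{\mathcal I}\alpha=-u^\perp_{\mathcal I}$, and therefore

$$
|u|\lesssim|u^\perp|\le2h^{-3}|\bar Ju| .
$$

So $|J_0^+|\lesssim h^{-3}$, and the center is kept. □

**Lemma 6.3** *Under the assumptions of Lemma 6.2, the charts have the following properties.*

*(a) Every point of $X_w(d)$ is within distance $\beta$ of the image of a chart.*

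*(b) For every $t$ in the domain of a chart, $x(t)$ is the first component of a KKT point of $(z(t),d')$, where $|d'-d|\lesssim\sqrt\beta$. This KKT point has norm $\lesssim1$.*

**Proof:** Fix a center that is kept. Consider complex $t$ and $v$ with $\|t\|_\infty\le h^{10}$ and $|v|\le h^5$. The map $v\mapsto v-J_0^+\Psi(t,v)$ has the derivative $J_0^+(J_0-\partial_v\Psi)$, whose norm is $\lesssim h^{-4}h^5=h$. Its value at $v=0$ has norm $\lesssim h^{-4}h^{10}=h^6$. It is therefore a contraction of the ball $|v|\le h^5$ into itself, with factor at most $1/2$.

Let $v_\infty(t)$ be its unique fixed point. The untruncated iterates (8) are holomorphic in $t$, they are bounded by $h^5$, and $|v_D-v_\infty|\le2^{-D}$. The Taylor polynomial of degree $D$ of $v_{j+1}$ depends only on that of $v_j$. So Step 4(b) does compute the stated Taylor polynomials.

Let $\|t\|_\infty\le h^{10}/2$. Cauchy's estimate on the disc $\{st\mid|s|\le2\}$ bounds the homogeneous terms of degree $j$ by $2^{-j}$ times the supremum of the function. Since $2^{-D}\le\beta^2$,

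$$
|\hat v(t)-v_\infty(t)|\lesssim\beta^2,\qquad|\hat\Psi(t)-\Psi(t,v_\infty(t))|\lesssim\beta^2. \tag{10}
$$

(a) Let $w^*$ be a KKT point of $(z^*,d)$, and let $(t^*,v^*)$ be its coordinates at the center provided by Lemma 6.2. They have norm $\lesssim r=h^{11}$, and $\Psi(t^*,v^*)=0$. Hence $v^*=v_\infty(t^*)$. By (10), $|w(t^*)-w^*|\le\beta$ and $t^*$ satisfies (9).

(b) Let $t$ satisfy (9), and write $(x,Y,S):=w(t)$. This point is within $3h^5$ of $\bar w$, so $x\in B$ and $|w(t)|\lesssim1$. By (10), $|\Phi_{z(t)}(w(t))-(d,0)|\lesssim\beta$. In particular, $\langle Y,S\rangle\lesssim\beta$.

Put $Z:=Y-S$. Then $Y-Z_+=S-Z_-$, and the bounds $Y,S\succeq-\beta I$ give

$$
|Y-Z_+|^2=\langle Y,S\rangle-\langle Y,Z_-\rangle-\langle Z_+,S\rangle\lesssim\beta .
$$

Thus $(x,Z_+,Z_-)$ is a KKT point for $d':=T_{z(t)}(x,Z_+)-(0,Z_-)$, and $|d'-d|\lesssim\sqrt\beta$. □

Part (b) is a backward error estimate. Efficient sets can depend discontinuously on the data, so a further argument is needed to return from $d'$ to $d$. Exponentially large constants do no harm here, since only $\log(1/\beta)$ enters the effort. We use three known facts.

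**(F1)** Suppose that a subset of $\mathbb R^N$ is defined by an existential formula with $O(N)$ quantified variables and $s\ge2$ polynomials of degree at most $g\ge2$. Then it is a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(sg)^{O(N^2)}$ [8, Chapter 14]. Hence its boundary lies in the zero set of one nonzero polynomial of degree $(sg)^{O(N^2)}$.

**(F2)** A uniformly distributed point of the unit ball in $\mathbb R^N$ lies within distance $b$ of the zero set of a nonzero polynomial of degree $g$ with probability at most $44Ngb$ [7, Theorem 1.1].

**(F3)** If $\mathcal A$ is the image of a bounded semialgebraic set under a map that is analytic near its closure, then $\operatorname{cl}(\mathcal A)\setminus\mathcal A$ has Lebesgue measure zero. This follows from the dimension inequality for frontiers of subanalytic sets [10].

Divide $B$ into $\lceil2\sqrt m/\varepsilon\rceil^m$ closed cubes of diameter at most $\varepsilon$. Let $M_1\lesssim1$ be the norm bound in Lemma 6.3(b). For a cube $\Pi$ put

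$$
\mathcal A_\Pi:=\big\{T_z(x,Y)-(0,S)\ \big|\ z\in\Delta,\ z>0,\ x\in\Pi,\ Y,S\succeq0,\ \langle Y,S\rangle=0,\ |Y|,|S|\le M_1\big\}.
$$

If $d\in\mathcal A_\Pi$, then $\Pi$ meets $X_p(d)$.

**Lemma 6.4** *Let $0<b<1/4$. The probability that $d$ is small and that, for some cube $\Pi$,*

$$
\operatorname{dist}(d,\mathcal A_\Pi)\le b\quad\text{but}\quad d\notin\mathcal A_\Pi
$$

*is at most $\exp(\Lambda^C)\,\varepsilon^{-m}\sqrt b$.*

**Proof:** Fix $\Pi$. Write $\mathcal A:=\mathcal A_\Pi$ and $b_j:=2^{-j}b$.

The maps $\nabla f_i$, $A$, and $A'$ are holomorphic and of norm $\lesssim1$ on the product of the Bernstein ellipses with parameter $\gamma:=1+1/(4R)$. Their tensor Chebyshev coefficients of total degree $k$ are therefore $\lesssim2^m\gamma^{-k}$. Truncation after total degree $g$ leaves an error $\lesssim2^m\gamma^{-g/2}(1-\gamma^{-1/2})^{-m}$.

Hence $T$ can be approximated within $b_j$, on the region used to define $\mathcal A$, by a polynomial map of degree $\lesssim\log(1/b_j)$. Let $\mathcal A_j$ be defined like $\mathcal A$ with this polynomial map. Its Hausdorff distance from $\mathcal A$ is at most $b_j$.

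Let $\mathcal E_j$ be the event that $d$ is small and within $2b_j$ of the boundary of $\mathcal A_{j+1}$. On the unit ball, the density of $d$ is at most $\sigma^{-N}$ times the uniform density. By (F1) and (F2),

$$
\Pr[\mathcal E_j]\le\big(\Lambda\log(1/b_j)\big)^{CN^2}b_j\le\exp(\Lambda^C)\sqrt{b_j},
$$

where we used $(\log(1/s))^p\le(2p)^ps^{-1/2}$ for $0<s<1$. The sum over $j\ge0$ is at most $4\exp(\Lambda^C)\sqrt b$.

Suppose that $d$ is small, that no $\mathcal E_j$ occurs, and that $\operatorname{dist}(d,\mathcal A)\le b_j$. Then $\operatorname{dist}(d,\mathcal A_{j+1})\le2b_j$. This forces $d\in\mathcal A_{j+1}$, and so $\operatorname{dist}(d,\mathcal A)\le b_{j+1}$. By induction, $\operatorname{dist}(d,\mathcal A)\le b$ implies $d\in\operatorname{cl}(\mathcal A)$. By (F3), it implies $d\in\mathcal A$ outside a null set. Summing over the cubes proves the lemma. □

It remains to count operations. By Lemma 3.2, each point $y_{\bar z}(d+\rho\xi)$ needed in Step 2 solves a variational inequality on $B\times\{Y\succeq0\mid|Y|\le M\}$. On this set the operator is $\rho$-strongly monotone and has a Lipschitz constant $L_0\lesssim1$. The projection method with step length $\rho/L_0^2$ contracts with factor $(1-\rho^2/L_0^2)^{1/2}$. It reaches accuracy $\eta$ in $\lesssim\rho^{-2}\log(1/\eta)$ steps.

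There are $\lesssim1$ such problems per net point and $\lesssim(\zeta r)^{1-n}$ centers in total. Step 3 tries $\lesssim1$ sets $\mathcal I$ per center. So Steps 2 and 3 need at most $(\Lambda/\delta)^C$ operations.

In Step 4, a truncated series has at most $(D+1)^{n+Q}$ coefficients. The constant terms of the $x$-iterates lie in $B$. By (A3), the data and their first derivatives can thus be evaluated on truncated series in $\lesssim D^C$ operations. The determinants needed for (9) can be computed by interpolation within a bound of the same form. Finally, $D\lesssim\log(1/(\varepsilon\delta))$.

We can now state the main result.

**Theorem 6.5 (Smoothed Complexity of the Efficient Set)** *For every $n\ge2$ there are constants $\ell$ and $C$, depending on $n$ only, with the following property. Let a convex problem with $n$ criteria satisfy (A1)–(A3). Let $d$ be Gaussian with standard deviation $\sigma\le1$, let $\Lambda=2NR/\sigma$, and let $\varepsilon,\delta\in(0,1/2)$. Then Algorithm 6.1 performs at most*

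$$
\left(\frac{\Lambda}{\delta}\,\log\frac1\varepsilon\right)^{C}
$$

*operations. With probability at least $1-\delta-\Pr[\,|d|>1/(2R)\,]$, its output is an $\varepsilon$-atlas of each of $X_p(d)$, $X_e(d)$, and $X_w(d)$. This atlas has at most $(\Lambda/\delta)^C$ charts. Each chart has at most $\ell$ variables and size at most $\Lambda^C\log(1/(\varepsilon\delta))$.*

**Proof:** The bounds on the effort and the size were derived above, with $\ell=n+Q$.

For $C_1$ large, the exceptional event of Theorem 5.1 has probability at most $\delta/2$. Apply Lemma 6.4 with $b:=\beta^{1/3}$. For $C_2$ large, its exceptional event has probability at most $\delta/2$, and $|d'-d|\le b$ in Lemma 6.3(b). Let $d$ be small and outside both events.

By Lemma 6.3(a), every point of $X_w(d)$ is within $\beta\le\varepsilon$ of the image of a chart.

Conversely, let $x(t)$ be a point of such an image, and let $\Pi$ be a cube containing it. The vector $d'$ of Lemma 6.3(b) lies in $\operatorname{cl}(\mathcal A_\Pi)$, because $z(t)$ is a limit of positive weights. Hence $\operatorname{dist}(d,\mathcal A_\Pi)\le b$, and therefore $d\in\mathcal A_\Pi$. So $x(t)$ is within $\varepsilon$ of $X_p(d)$.

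The inclusions $X_p(d)\subseteq X_e(d)\subseteq X_w(d)$ finish the proof. □

By Gaussian concentration, $\Pr[\,|d|>1/(2R)\,]\le\delta$ as soon as $2R\sigma\big(\sqrt N+\sqrt{2\log(1/\delta)}\big)\le1$. Noise of inverse polynomial size therefore gives a polynomial bound and a success probability of at least $1-2\delta$. The number of charts does not depend on $\varepsilon$.

## 7 Consequences and Limits

### 7.1 The Image Space and Optimization over the Efficient Set

**Corollary 7.1** *Under the assumptions of Theorem 6.5, the following can be computed with the same success probability and with a bound of the same form on the number of operations.*

*(a) A quantifier-free description, by polynomial inequalities in $n$ variables, of a set within Hausdorff distance $\varepsilon$ of the set of efficient criteria vectors of (1).*

*(b) The number $\inf\{\varphi(x)\mid x\in X_e(d)\}$ up to an error $\varepsilon$, for any real function $\varphi$ that satisfies the conditions imposed on $f_i$ in (A1) and (A3). The function $\varphi$ need not be convex.*

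**Proof:** The criteria and $\varphi$ have Lipschitz constants $\lesssim1$. Run Algorithm 6.1 with accuracy $\varepsilon\Lambda^{-C}$. On each chart, replace the composition of each of these functions with $x(t)$ by its Taylor polynomial of degree $D$. This is also the Taylor polynomial of the composition with the untruncated iterate. So, as in (10), the error is $\lesssim\beta^2$.

Part (a) now requires eliminating at most $\ell$ quantified variables from a formula with $n$ free variables. Part (b) requires a bisection on the value, with one emptiness test in at most $\ell$ variables per chart and step. For a fixed number of variables, both take polynomially many operations [8]. □

Taking for $\varphi$ the negatives of the criteria in turn, and enlarging $R$ if necessary, we obtain the nadir point.

### 7.2 Unperturbed Problems

The perturbation cannot be omitted. The following example belongs to the familiar family of parametric linear programs with exponentially many breakpoints, see Murty [18].

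**Proposition 7.2** *For every $m\ge2$ there is a linear bicriteria problem that satisfies (A1)–(A3) with $N,R=O(m)$ and has the following property. If $k$ charts of size $s$ in $\ell$ variables form a $2^{-m-3}$-atlas of $X_e(0)$, then*

$$
k\,(s^2+s+2)^\ell\ge2^{m-2}.
$$

**Proof:** Write $u_j:=x_j+1/2$ and $\theta(a):=\min(2a,2-2a)$. The constraints are $0\le u_j\le1$ and $u_{j+1}\le\theta(u_j)$. The criteria are $u_1-\psi(u)$ and $-u_1-\psi(u)$, where $\psi(u):=\sum_{j\ge2}8^{1-j}u_j$. The assumptions hold with $x^\circ=0$.

For feasible $u$, put $e_j:=\theta(u_{j-1})-u_j\ge0$. Let $u^*$ be the orbit defined by $u_1^*=u_1$ and $u_j^*=\theta(u^*_{j-1})$. Since $\theta$ has Lipschitz constant $2$,

$$
u_j-u_j^*\le-e_j+\sum_{2\le i<j}2^{j-i}e_i,\qquad\text{and so}\qquad\psi(u)-\psi(u^*)\le-\frac23\sum_{j\ge2}8^{1-j}e_j .
$$

Thus every feasible point that is not an orbit is dominated by one. Along the orbits, $\psi$ has Lipschitz constant at most $1/3$ as a function of $u_1$. So the first criterion increases strictly with $u_1$ and the second decreases strictly. The efficient solutions are therefore exactly the orbits.

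On the orbits, $u_m$ is a function of $u_1$ with slopes $\pm2^{m-1}$. It has $2^{m-2}$ peaks of height one, separated by zeros. Consider the values of $u_1$ at those points of the atlas that have $u_m\ge3/4$. This subset of $\mathbb R$ contains a point within $2^{-m-3}$ of each peak, and it contains none of the zeros. Hence it has at least $2^{m-2}$ connected components.

A subset of $\mathbb R^\ell$ defined by non-strict polynomial inequalities whose degrees sum to $g$ has at most $(g+2)^\ell$ components [17]. Each chart therefore contributes at most $(s^2+s+2)^\ell$ components. □

Curved pieces cannot be omitted either. For the criteria $x_1,\dots,x_n$ on a ball in $\mathbb R^n$, the efficient set remains a piece of a sphere under small perturbations, and a discrete approximation needs on the order of $\varepsilon^{-(n-1)}$ points.

Theorem 6.5 is a complexity statement in the real-number model, and it concerns the perturbed problem. Its exponent is far too large for practical use, since our proof gives only $\ell=O(n^6)$. We leave open whether $\ell=O(n)$ suffices and whether the dependence on $R$ can be made logarithmic.
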